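\documentclass[11pt]{amsart}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\e}{\varepsilon}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\Var}{Var}

\title[How a non-normal alignment limit disappears]{How a non-normal limit for binary alignment scores disappears: a critical window of width $n^{-1/4}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider optimal alignments of two independent i.i.d.\ strings of length $n$ over $\{a,b\}$, with a fixed letter distribution and a symmetric scoring function. Duan, Matzinger and Popescu found a scoring function whose optimal score is asymptotically the minimum of two normal variables. We ask how far the scoring function can move before this kind of limit is lost.

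Suppose that, compared with two gaps, a pair $aa$ gains $1$, a mismatch gains a fixed amount less than $1/2$, and a pair $bb$ gains $\e_n\ge0$, where $\e_n\to0$. We show that the transition occurs when $\e_n$ has order $n^{-1/4}$. On the scale $\sqrt n$, the limit is skew-normal below this window and normal (possibly degenerate) above it. Inside the window we obtain a one-parameter family of non-normal laws, described by a Brownian last passage problem with jumps in both directions. Inside and below the window, if $\e_n>0$, the number of pairs $bb$ in an optimal alignment fluctuates on the scale $n^{3/4}$, and we find its limit law.
\end{abstract}

\maketitle

\section{Introduction}

A high optimal alignment score is taken as evidence that two DNA or protein strings are related. To decide what counts as high, one needs the distribution of the score for unrelated strings. Since the entries of a scoring function are estimated from data, one would also like this distribution to change little when they do. This paper describes a place where it changes abruptly.

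Throughout, $X$ and $Y$ are independent strings of $n$ i.i.d.\ letters. Each letter is $a$ with a fixed probability $p\in(0,1)$ and $b$ with probability $q=1-p$. An alignment inserts gaps $G$ into the strings and writes one above the other, never placing a gap above a gap. Its score is the sum of a symmetric function $S$ over the columns, and $L_n(S)$ is the largest score of an alignment.

{\footnotesize For an example, let $S(a,a)=1$ and $S(b,b)=\e$, and let all other scores be $0$. Two alignments of $X=abbba$ and $Y=bbbaa$ are
\[
\begin{array}{c|c|c|c|c|c|c|c}
 & & &a&b&b&b&a\\\hline
b&b&b&a& & & &a
\end{array}
\qquad\text{and}\qquad
\begin{array}{c|c|c|c|c|c}
a&b&b&b&a& \\\hline
 &b&b&b&a&a
\end{array}
\]
with scores $2$ and $1+3\e$. Here it pays to give up a pair $aa$ when $\e>1/3$. In long strings it pays for much smaller $\e$, because skipping one $a$ changes which runs of $b$'s face each other over a long stretch.\par}

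\medskip
If $\e\le0$ in this example, then $L_n(S)=\min(N^X,N^Y)$, where $N^X$ and $N^Y$ count the $a$'s in the two strings. This is the observation of Duan, Matzinger and Popescu \cite{DMP}, who took $\e=-1$. The score has variance of order $n$, but its limit law is the minimum of two independent normal variables. We ask: \emph{how large must $\e$ be to destroy this limit, and what takes its place?}

\emph{We answer this for every sequence $\e=\e_n\to0$. The threshold is $n^{-1/4}$. In the example, if $\e_n\ge0$ and $\e_n^2\sqrt n$ converges in $[0,\infty]$, the suitably centered score divided by $\sqrt{2pqn}$ converges in law to}
\[
\tfrac12\cN_1-\tfrac12|\cN_2|,\qquad
\tfrac12\cN_1+\tfrac12\,t\,\Phi(\cN_2/t),\qquad\text{or}\qquad
\tfrac12\cN_1,
\]
\emph{according as $\lim\e_n^2\sqrt n$ is zero, positive and finite, or infinite.} Here $\cN_1,\cN_2$ are independent standard normal variables, $t$ is an explicit multiple of $\lim\e_n^2\sqrt n$, and $\Phi$ is a concave function which does not depend on $p$. The same $\Phi$ governs the transition for any fixed gap scores and any fixed mismatch score, provided a mismatch gains less than half of what a pair $aa$ gains.

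\emph{The optimal alignment itself fluctuates much more than its score.} For instance, take fair letters, and among the alignments with the most pairs $aa$ choose one with the most pairs $bb$. We show that its number $K_n$ of pairs $bb$ satisfies
\begin{equation}\label{lex}
\frac{K_n-n/6}{(n/2)^{3/4}}\ \Longrightarrow\ \frac{4}{\sqrt{21}}\sqrt{|\cN_2|}.
\end{equation}

The exponents can be guessed by combining the two parts of \cite{DMP}. One string has a surplus of $k=|N^X-N^Y|$ letters $a$, and $k$ has order $\sqrt n$. These letters must be skipped, but we may choose where. This is an alignment of the run lengths of $b$'s with $k$ gaps in one sequence, which is the model of the second part of \cite{DMP}. A good choice should gain order $\sqrt{nk}\asymp n^{3/4}$ pairs $bb$. They are worth $\e n^{3/4}$, which is comparable to $\sqrt n$ when $\e\asymp n^{-1/4}$. At that point it also becomes profitable to skip order $\sqrt n$ further letters in both strings. For this reason the paths in our Brownian problem move both up and down.

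\subsection{History of the question}
Chv\'atal and Sankoff \cite{CS} proved that $E[L_n]/n$ converges for the longest common subsequence. Lember and Matzinger \cite{LM} showed that its variance is linear for strongly biased binary letters. Central limit theorems for a fixed scoring function, assuming a lower bound on the variance, are studied in \cite{GHI}. Apart from \cite{DMP}, the work closest to our setting is that of Houdr\'e and Matzinger \cite{HoM}. They prove linear variance for fair letters and a fixed scoring function in which one letter is worth much more than the other, and we borrow their encoding of the strings by run lengths. Hauser and Matzinger \cite{HaM} prove a law of large numbers for the frequencies of aligned pairs under almost every scoring function. To our knowledge, neither the transition described above nor fluctuations like \eqref{lex} have been considered before.

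With $k$ gaps in one string, the score is expressed in \cite{DMP} through random walks along the diagonals. In the limit these are independent Brownian motions plus a common one, and we use the same decomposition. The Tracy--Widom theorem of \cite{DMP} needs fewer than $n^{1/9}$ gaps and one Gaussian string, so it does not apply here. The Brownian problem with jumps in one direction goes back to Glynn and Whitt \cite{GW} and was solved in \cite{Ba,GTW}. The corresponding square root term for last passage percolation with independent weights is proved in \cite{Ma}. Paths with jumps in both directions arise in the parabolic Anderson model \cite{CMS}. We know no formula for their shape function $\Phi$.

Normality above the window requires that $\Phi$ have no corner at the origin. Differentiability of shape functions was open for a long time. It was recently obtained in the preprints \cite{OAI}, for planar first passage percolation with Gamma weights, and \cite{JRS}, for the corner growth model. These theorems concern other models, so we give a self-contained proof for the direction that we need. We claim no priority for its method.

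In Section~\ref{s2} we reduce the scoring function to three parameters. Section~\ref{s3} treats strings so short that only a bounded number of $a$'s are skipped. The main results are Theorems~\ref{main} and~\ref{pairs} in Section~\ref{s4}. The technical lemmas on which they rest are proved in Section~\ref{s5}.

\section{Reducing a scoring function to three parameters}\label{s2}

The symmetric scoring functions form a space of dimension five. Define the gain of a pair of letters by
\[
w(x,y)=S(x,y)-S(x,G)-S(y,G).
\]
The score of an alignment is the sum of the gap scores of all $2n$ letters plus the gains of the aligned pairs. A pair with negative gain can be split, so replacing $w$ by its positive part $w^+$ leaves $L_n(S)$ unchanged, and optimal alignments stay optimal. We make this replacement. We assume $w(a,a)>0$, rescale so that $w(a,a)=1$, and put
\[
\e=w(b,b)^+,\qquad \kappa=\tfrac12-w(a,b)^+,\qquad \alpha=\tfrac12+S(a,G)-S(b,G).
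\]
\emph{We always assume that $\kappa>0$.}

For an alignment, let $K$ be the number of pairs $bb$, let $J_1$ be the number of $a$'s aligned with a $b$, and let $J_2$ be the number of $a$'s aligned with a gap. We say that $J=J_1+J_2$ letters are \emph{skipped}. There are $(N^X+N^Y-J)/2$ pairs $aa$, and hence
\begin{equation}\label{decomp}
L_n(S)=2nS(b,G)+\alpha(N^X+N^Y)+\tilde L_n,\qquad
\tilde L_n=\max\big(\e K-\kappa J_1-\tfrac12J_2\big).
\end{equation}
The maximum is over all alignments, and we call the expression inside it the \emph{reduced score}. The term with $\alpha$ does not depend on the alignment, so it is a normal component in the sense of \cite{DMP}. With $\nu=\sqrt{2pqn}$ and $Z_n=(N^Y-N^X)/\nu$, the central limit theorem gives
\begin{equation}\label{clt}
\Big(\frac{N^X+N^Y-2pn}{\nu},\,Z_n\Big)\Longrightarrow(\cN_1,\cN_2).
\end{equation}

\subsection{A cone of non-normal cases}
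Let $\e=0$. At least $|N^X-N^Y|$ letters are skipped, each at a cost of at least $\kappa$. We will see in Section~\ref{s4} that this cost is attained up to $o_P(\sqrt n)$. So the limit is the skew-normal variable $\alpha\cN_1-\kappa|\cN_2|$. The example of \cite{DMP} has $\alpha=\kappa=1/2$, and it is an interior point of the five-dimensional cone
\[
w(b,b)\le0,\qquad 2w(a,b)^+<w(a,a)
\]
of scoring functions with such limits. Near the wall $\kappa=0$ the non-normal term fades away gradually. It does not fade near the wall $w(b,b)=0$, and the rest of the paper is about crossing that wall.

\section{Keeping the number of skipped letters bounded}\label{s3}

Continue $X$ and $Y$ to infinite sequences and cut them into words after each $a$:
\[
X=\xi_1\xi_2\ldots,\quad \xi_i=b^{U_i}a,\qquad Y=\eta_1\eta_2\ldots,\quad \eta_j=b^{V_j}a.
\]
The $U_i$ and $V_j$ are i.i.d.\ with $P(U\ge u)=q^u$. For convenience we add independent copies $V_j$ for $j\le0$. Put
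\[
\mu=E[\min(U,V)]=\frac{q^2}{1-q^2}.
\]
From now on $\e\le\min(1,1/(2\mu))$, and constants $C$ may depend on $p$ and $\kappa$.

Let $\Psi(i,j)$ be the optimal reduced score of $\xi_1\ldots\xi_i$ and $\eta_1\ldots\eta_j$. Let $\Psi^*(i,j)\ge\Psi(i,j)$ be the maximum of $\e K-\kappa J$ for the same strings. Define
\[
F(i,j)=E[\Psi(i,j)]-\e\mu i,\qquad F^*(i,j)=E[\Psi^*(i,j)]-\e\mu i.
\]
Inserting or deleting a letter changes the optimal reduced score by at most $1$. Deleting the final runs of $b$'s therefore gives
\begin{equation}\label{words}
\tilde L_n=\Psi(N^X,N^Y)+O_P(1).
\end{equation}
Alignments can be concatenated, so $F$ is superadditive. Aligning word by word shows that
\begin{equation}\label{trivial}
\Psi(i,j)\ge-\tfrac12|j-i|,\qquad F(i,j)\ge-|j-i|.
\end{equation}

For each $x\in\Z$, which we call a \emph{level}, consider the random walk
\[
R_x(i)=\sum_{k=1}^i\big(\min(U_k,V_{k+x})-\mu\big).
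\]
For $x\ne y$, a step of $R_x$ is correlated with two steps of $R_y$: one shares its $U$ and one shares its $V$. Both covariances equal $\Var f(U)$, where $f(u)=E[\min(u,V)]=q(1-q^u)/p$. Put
\[
\sigma^2=\Var\min(U,V)-2\Var f(U)=\frac{q^2(1-q+q^2)}{(1-q^2)^2(1+q+q^2)},\qquad
\beta=\frac{\e^2\sigma^2}{\kappa^2}.
\]
The invariance principle for stationary finitely dependent sequences gives, as $\beta\to0$ and jointly for finitely many $x$,
\begin{equation}\label{inv}
\sqrt\beta\,R_x(\lfloor s/\beta\rfloor)\Longrightarrow\sigma B_x(s)+B_*(s).
\end{equation}
Here the $B_x$ are independent standard Brownian motions, which we take to be two-sided, and $B_*$ is an independent centered Brownian motion.

A \emph{path} $\pi$ from $(s,x)$ to $(r,y)$ with $J=J(\pi)$ jumps consists of levels $x=x_0,\ldots,x_J=y$ with $|x_{k+1}-x_k|=1$, and times $s=s_0\le\dots\le s_{J+1}=r$. Several jumps may occur at the same time. The \emph{noise} of the path is
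\[
B(\pi)=\sum_{k=0}^J\big(B_{x_k}(s_{k+1})-B_{x_k}(s_k)\big),
\]
and its \emph{weight} is $B(\pi)-J(\pi)$. Let $\cL(s,x;r,y)$ be the supremum of the weights, and let
\[
\Lambda(r,d)=E[\cL(0,0;r,d)],
\]
which is finite by Lemma~\ref{shape}. For paths with integer times we define $R(\pi)$ like $B(\pi)$, using the walks $R_x$.

We now compare alignments of $\xi_1\ldots\xi_l$ and $\eta_1\ldots\eta_{l+d}$ with paths from $(0,0)$ to $(l,d)$.

\emph{From alignments to paths.} Suppose that $U_1,\ldots,U_l\le\rho$. Start at level $0$. Whenever the alignment pairs the $i$-th $a$ of $X$ with the $j$-th $a$ of $Y$, move to level $j-i$ at time $i$. Finally move to level $d$ at time $l$. This path $\pi$ has at most $J$ jumps. Cut the alignment after each pair $aa$. A piece without skipped letters consists of one word $\xi_i$ and one word $\eta_j$, so it has at most $\min(U_i,V_j)$ pairs $bb$. A piece with $k\ge1$ skipped letters contains at most $2k$ words of $X$. Hence
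\begin{equation}\label{topath}
K\le\mu l+R(\pi)+2\rho J,\qquad J(\pi)\le J.
\end{equation}

\emph{From paths to alignments.} Suppose that neither string has a run of equal letters longer than $\rho$, and that $s_{k+1}-s_k>\rho+2$ for all $k$. Between jumps, align word by word. To go up one level, wait for a word $\xi_i$ that contains a $b$. Align it with the next two words of $Y$, so that one $b$ faces the first $a$ and the two final $a$'s face each other. To go down, exchange the roles of the strings. Each wait lasts at most $\rho$ words, so each jump spoils at most $\rho+2$ steps of the walk. We obtain an alignment with
\begin{equation}\label{toalign}
K\ge\mu l+R(\pi)-\rho(\rho+2)J(\pi),\qquad J_1=J(\pi),\qquad J_2=0.
\end{equation}

To control paths with many jumps, put
\[
H_x=\max_{0\le i<i'\le l}\frac{|R_x(i')-R_x(i)|}{l^{1/4}(i'-i)^{1/4}},\qquad
H=\sup_{x}\frac{H_x}{(1+|x|)^{1/8}}.
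\]
Each $R_x$ has i.i.d.\ centered steps with all moments, so $E|R_x(i')-R_x(i)|^{16}\le C(i'-i)^8$. Kolmogorov's continuity estimate gives $E[H_x^{16}]\le C$. Summing over $x$ gives $E[H^{16}]\le C$, uniformly in $l$. A path from $(0,0)$ with $J$ jumps stays in $[-J,J]$, so H\"older's inequality yields
\begin{equation}\label{holder}
|R(\pi)|\le H\sqrt l\,(J(\pi)+1)^{7/8}.
\end{equation}

\begin{lemma}\label{block}
Fix $T\ge1$, put $l=\lfloor T/\beta\rfloor$, and let $\e\downarrow0$.
\begin{enumerate}
\item[(i)] For each fixed $d$, both $F(l,l+d)$ and $F^*(l,l+d)$ converge to $\kappa\Lambda(T,d)$.
\item[(ii)] For $0<\delta<\kappa$ there is a constant $C_\delta$, not depending on $T$, such that for all small $\e$,
\[
F^*(l,l+d)\le C_\delta T^4-(\kappa-\delta)|d|\qquad\text{for all }d\ge-l.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\rho=\log^2l$, so that $\e\rho^2\to0$. The probability that the first $2l$ words of either string contain a run longer than $\rho$ decays faster than any power of $l$. On that event we use the bounds
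\[
-|d|/2\le\Psi(l,l+d)\le\Psi^*(l,l+d)\le\e\sum_{i\le l}U_i-\kappa|d|,
\]
which show that it affects neither assertion. We work on its complement.

By \eqref{topath}, $\Psi^*(l,l+d)-\e\mu l$ is at most the maximum over $\pi$ of $\e R(\pi)-(\kappa-2\e\rho)J(\pi)$. Since $\e\sqrt l\le C\sqrt T$, the bound \eqref{holder} and Young's inequality give, for small $\e$,
\begin{equation}\label{young}
\e R(\pi)-(\kappa-2\e\rho)J(\pi)\le C_\delta(1+T^4H^8)-(\kappa-\delta)J(\pi).
\end{equation}
As $J(\pi)\ge|d|$, this proves (ii).

For $k\ge|d|$, let $M_k$ be the maximum of $\e R(\pi)-\kappa J(\pi)$ over paths with at most $k$ jumps. It is bounded in $L^2$ by \eqref{holder}. By \eqref{inv} it converges in law to $\kappa$ times the corresponding Brownian maximum, plus the centered variable $\kappa B_*(T)/\sigma$. Thus $\lim E[M_k]\le\kappa\Lambda(T,d)$. Taking $\delta=\kappa/2$ in \eqref{young},
\[
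\Psi^*(l,l+d)-\e\mu l\le M_k+2\e\rho k+\big(C(1+T^4H^8)-M_{|d|}-\kappa k/2\big)^+.
\]
Both $H^8$ and $M_{|d|}$ are bounded in $L^2$, so the mean of the last term tends to $0$ as $k\to\infty$, uniformly in $\e$. Hence $\limsup F^*(l,l+d)\le\kappa\Lambda(T,d)$.

Conversely, fix $\delta>0$. By continuity and monotone convergence, there is a finite family of paths from $(0,0)$ to $(T,d)$, each with strictly increasing times, whose largest weight has mean at least $\Lambda(T,d)-\delta$. Divide their times by $\beta$, round down, and apply \eqref{toalign}. With \eqref{inv} and \eqref{holder} this gives $\liminf F(l,l+d)\ge\kappa(\Lambda(T,d)-\delta)$. Since $F\le F^*$, (i) follows.
\end{proof}

\section{Letting the gain $\e$ be of order $n^{-1/4}$}\label{s4}

The shape function of the Brownian problem is
\[
\Phi(v)=\lim_{r\to\infty,\ d/r\to v}\frac{\Lambda(r,d)}{r}.
\]
Lemma~\ref{shape} shows that it exists, that it is even, concave and $1$-Lipschitz, and that
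\begin{equation}\label{asym}
0\le\Phi(v)+|v|-2\sqrt{|v|}\le4+\log(1+|v|).
\end{equation}

Our strings contain about $pn$ words, which corresponds to Brownian time $\beta pn$. The final level $N^Y-N^X$ has order $\nu$. The relevant parameter is the ratio
\[
t_n=\frac{\beta pn}{\nu}=\frac{\sigma^2}{\kappa^2}\sqrt{\frac{p}{2q}}\;\e_n^2\sqrt n.
\]
Define
\[
\varphi_0(z)=-|z|,\qquad \varphi_t(z)=t\,\Phi(z/t)\quad(0<t<\infty),\qquad \varphi_\infty(z)=0.
\]
For a constant $A$, let $Q_n$ be the set of $(i,j)$ with $|i-pn|,|j-pn|\le A\sqrt n$. We need three facts, which are proved in Section~\ref{s5}.

\smallskip
{\bf I} (Lemma~\ref{long}). If $\e\to0$, $\tau=\beta i\to\infty$ and $(j-i)/\tau\to v$, then $F(i,j)/(\kappa\tau)\to\Phi(v)$.

{\bf II} (Lemma~\ref{conc}). If $\e_n\to0$, then $\max_{Q_n}|\Psi-E[\Psi]|=o_P(\sqrt n)$.

{\bf III} (Lemma~\ref{corner}). The function $\Phi$ is differentiable at $0$.

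\begin{theorem}\label{main}
Fix $p\in(0,1)$, $\alpha\in\mathbb R$ and $\kappa\in(0,1/2]$. For each $n$, let $L_n$ be the optimal score for a symmetric scoring function with $w(a,a)=1$ and parameters $\alpha,\kappa,\e_n$. Assume that $\e_n\to0$ and $t_n\to t\in[0,\infty]$. Then
\[
\frac{L_n-E[L_n]}{\sqrt{2pqn}}\Longrightarrow\alpha\cN_1+\kappa\big(\varphi_t(\cN_2)-E[\varphi_t(\cN_2)]\big),
\]
and all moments converge. For $t<\infty$ the limit is not normal. For $t=\infty$ it is normal with variance $\alpha^2$.
\end{theorem}

\begin{proof}
We claim that there are constants $c_n$, equal to $\e_n\mu pn$ if $t<\infty$, such that for every $A$, uniformly on $Q_n$,
\begin{equation}\label{mean}
E[\Psi(i,j)]=c_n+\kappa\nu\,\varphi_t\Big(\frac{j-i}{\nu}\Big)+o(\sqrt n).
\end{equation}
Note that $\e_n\mu(i-pn)=o(\sqrt n)$ on $Q_n$, and that $E[\Psi(i,j)]$ is symmetric in $i$ and $j$.

\emph{The case $0<t<\infty$.} Here $\tau=\beta i\sim t\nu$. Applying I along subsequences on which $(j-i)/\nu$ converges gives \eqref{mean}.

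\emph{The case $t=0$.} We may assume $d=j-i\ge0$. As a function of $\e$, the quantity $F(i,j)$ is convex. At $\e=0$ it is at most $-\kappa d$. At the value $\e_n'$ for which the parameter $t_n$ equals $1$, it is $O(\sqrt n)$ by the previous case. Since $\e_n/\e_n'\to0$, we get $F(i,j)\le-\kappa d+o(\sqrt n)$ at $\e_n$.

For the lower bound, let $i_0=\lceil3A\sqrt n/q\rceil$. With probability tending to $1$, at least $2A\sqrt n\ge d$ of the words $\xi_1,\ldots,\xi_{i_0}$ contain a $b$. Going up one level at $d$ of them shows that $\Psi(i_0,i_0+d)\ge-\kappa d$. By superadditivity and \eqref{trivial},
\[
F(i,j)\ge F(i_0,i_0+d)\ge-\kappa d-o(\sqrt n).
\]

\emph{The case $t=\infty$.} First, $F(i,j)$ is concave in $j$. To see this, draw alignments as lattice paths with horizontal, vertical and diagonal steps. Take optimal alignments of $\xi_1\ldots\xi_i$ with $\eta_1\ldots\eta_{j+1}$ and with $\eta_2\ldots\eta_j$. By planarity the two lattice paths share a vertex. Exchanging their tails gives alignments with $\eta_1\ldots\eta_j$ and with $\eta_2\ldots\eta_{j+1}$ that have the same total score. Hence $F(i,j+1)+F(i,j-1)\le2F(i,j)$.

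Fix $v>0$ and let $k=\lfloor v\tau\rfloor$, which is $o(n)$. By concavity,
\[
\frac{F(i,j+k)-F(i,j)}{k}\le F(i,j+1)-F(i,j)\le\frac{F(i,j)-F(i,j-k)}{k}.
\]
Now $(j-i)/\tau\to0$ uniformly on $Q_n$. By I, the left side tends to $-\kappa(\Phi(0)-\Phi(v))/v$ and the right side to $\kappa(\Phi(0)-\Phi(v))/v$. By III, both limits vanish as $v\to0$. So the increments of $E[\Psi(i,j)]$ in $j$ tend to $0$ uniformly on $Q_n$, and by symmetry so do those in $i$. This proves \eqref{mean} with $c_n=E[\Psi(\lfloor pn\rfloor,\lfloor pn\rfloor)]$.

\smallskip
For large $A$, the point $(N^X,N^Y)$ lies in $Q_n$ with probability close to $1$. So in all three cases \eqref{words}, II and \eqref{mean} give
\begin{equation}\label{approx}
\tilde L_n=c_n+\kappa\nu\,\varphi_t(Z_n)+o_P(\sqrt n).
\end{equation}
By \eqref{decomp} and \eqref{clt}, $L_n/\nu$ minus suitable constants converges in law to $\alpha\cN_1+\kappa\varphi_t(\cN_2)$. Changing one letter changes $L_n$ by a bounded amount, so $(L_n-E[L_n])/\nu$ has uniformly sub-Gaussian tails. We may therefore center at the mean, and all moments converge.

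For $t<\infty$, the variable $\varphi_t(\cN_2)$ is bounded above and not constant, so it is not normal. By Cram\'er's decomposition theorem, neither is its sum with an independent variable.
\end{proof}

Differentiating \eqref{approx} with respect to $\e$ gives information about the optimal alignment.

\begin{theorem}\label{pairs}
In the setting of Theorem~\ref{main}, assume that $\e_n>0$ and $t<\infty$. Let $K_n$ be the number of pairs $bb$ in an optimal alignment, chosen in any way. Then
\[
\frac{K_n-\mu pn}{\sigma\,(pn)^{1/2}(2pqn)^{1/4}}\Longrightarrow
\begin{cases}
2\sqrt{|\cN_2|}&\text{if }t=0,\\[1mm]
2\sqrt t\,\Big(\Phi(\cN_2/t)-\dfrac{\cN_2}{t}\,\Phi'(\cN_2/t)\Big)&\text{if }t>0.
\end{cases}
\]
\end{theorem}

\begin{proof}
Call the left side $k_n$. Let $\e(s)=s\kappa\sqrt\nu/(\sigma\sqrt{pn})$ be the gain for which the parameter $t_n$ equals $s^2$. Let $g_n(s)$ be the value of $(\tilde L_n-\e\mu pn)/(\kappa\nu)$ at $\e=\e(s)$. Then $g_n$ is a maximum of affine functions, and $k_n$ is the slope of one that attains the maximum at $\sqrt{t_n}$. By \eqref{approx}, $g_n(s_n)-\varphi_{s^2}(Z_n)\to0$ in probability whenever $s_n\to s\ge0$.

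Let $t>0$. For small $\delta$, the slope $k_n$ lies between the difference quotients of $g_n$ over $[\sqrt{t_n}-\delta,\sqrt{t_n}]$ and $[\sqrt{t_n},\sqrt{t_n}+\delta]$. These converge in law to the corresponding quotients of $s\mapsto s^2\Phi(\cN_2/s^2)$ at $\sqrt t$. A concave function is differentiable outside a countable set. So as $\delta\to0$, both quotients converge almost surely to the derivative, which is the stated limit.

Let $t=0$. The upper bound on $k_n$ still holds, and $(\varphi_{\delta^2}(z)+|z|)/\delta\to2\sqrt{|z|}$ by \eqref{asym}. For the lower bound, call an alignment \emph{economical} if $J_1=|N^X-N^Y|$ and $J_2=0$. Every alignment has reduced score at most $\e_nK-\kappa|N^X-N^Y|$, with equality for economical ones. Since $\e_n>0$, it follows that $K_n$ is at least the number of pairs $bb$ in any economical alignment.

By symmetry it is now enough to prove the following for each $\delta>0$. With probability tending to $1$, for all $(i,j)\in Q_n$ with $d=j-i\ge\delta\sqrt n$, there is an alignment of $\xi_1\ldots\xi_i$ and $\eta_1\ldots\eta_j$ with
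\begin{equation}\label{econ}
J_1=d,\qquad J_2=0,\qquad K\ge\mu i+(2-\delta)\sigma\sqrt{id}-o(n^{3/4}).
\end{equation}

By fact (G3) of Section~\ref{s5}, we can choose $k$ and a finite family of paths on $[0,1]$, with levels $0,1,\ldots,k$ and strictly increasing times, whose largest noise has mean greater than $(2-\delta)\sqrt k$. Put $m=\lfloor d/k\rfloor$ and $l=\lfloor i/(m+1)\rfloor$. Both have order $\sqrt n$. Cut off $m$ consecutive blocks, each with $l$ words of $X$ and $l+k$ words of $Y$. In each block, rescale the family to $[0,l]$ and choose the path with the largest $R(\pi)$. In the remaining block, which has at least $l$ words of $X$, space the remaining $d-mk<k$ jumps evenly.

The $m$ maxima are i.i.d. By \eqref{inv} and \eqref{holder}, for large $n$ their mean is at least $(2-\delta)\sigma\sqrt{lk}$ and their sixteenth moment is $O(l^8)$. Their sum therefore has centered sixteenth moment $O(n^8)$. It is within $n^{2/3}$ of its mean except with probability $O(n^{-8/3})$, which allows a union bound over the $O(n)$ points of $Q_n$. The last block lowers $R(\pi)$ by at most $O(\sqrt n)$. Finally, \eqref{toalign} with $\rho=\log^2n$ turns the whole path into an alignment at a further loss of $O(\sqrt n\log^4n)$. This proves \eqref{econ}.
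\end{proof}

For fair letters, $\mu=1/3$ and $\sigma^2=4/21$. Taking $0<\e_n<1/n$ in the example of the introduction gives \eqref{lex}.

\medskip
{\bf Remarks.} (1) The limit laws in Theorem~\ref{main} are all different. Indeed, on $(0,\infty)$ the function $|\Phi'|$ is nondecreasing, with limit $0$ at the origin by III and limit $1$ at infinity by \eqref{asym}. Also
\[
\Var\varphi_t(\cN_2)=\frac12E\Big[\Big(\int_{|\cN_1|}^{|\cN_2|}\Phi'(z/t)\,dz\Big)^2\Big].
\]
So the limiting variance decreases strictly and continuously in $t$, from $\alpha^2+\kappa^2(1-2/\pi)$ to $\alpha^2$.

(2) The limits $n\to\infty$ and $\e\downarrow0$ do not commute. The theorem allows $\e_n$ to vanish arbitrarily slowly. Hence, for fixed $\e>0$, all subsequential limits of $(L_n-E[L_n])/\nu$ lie within a distance of the law of $\alpha\cN_1$ that tends to $0$ with $\e$, in any metric for weak convergence. At $\e=0$ the limit is skew-normal. We do not prove exact normality for a fixed $\e>0$.

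(3) Keep the gap scores and $\kappa$ fixed, and let $\gamma(\e)=\lim E[L_n]/n$ be the Chv\'atal--Sankoff constant. Since $\lim E[\tilde L_n]/n=p\lim E[\Psi(i,i)]/i$, fact I with $v=0$ gives
\[
\gamma(\e)=\gamma(0)+p\mu\,\e+\frac{p\sigma^2\Phi(0)}{\kappa}\,\e^2+o(\e^2).
\]
Here $1\le\Phi(1)\le\Phi(0)\le4$ by \eqref{asym}.

\emph{Inside the window, \eqref{approx} says that the two letter counts determine the score up to $o_P(\sqrt n)$. We do not know whether the score, conditioned on these counts, has Tracy--Widom fluctuations on a smaller scale.}

\section{Technical results}\label{s5}

\subsection{How to bound the Brownian optimum}
We use three standard facts. In the first two, $Z=\sup_\pi(B(\pi)+c_\pi)$ is taken over a family of paths on $[0,r]$, with deterministic $c_\pi$.

\begin{itemize}
\item[(G1)] \emph{Gaussian concentration} \cite{BLM}. If $Z$ is almost surely finite, then $E[e^{\lambda(Z-EZ)}]\le e^{\lambda^2r/2}$ for all $\lambda$, and $\Var Z\le r$.
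\item[(G2)] \emph{Slepian's inequality} \cite{Sl}. The covariance of the noises of two paths is the time they spend on the same level. If a map $\pi\mapsto\hat\pi$ to paths on $[0,r]$ never increases this time, then $Z$ is stochastically dominated by $\sup_\pi(B(\hat\pi)+c_\pi)$.
\item[(G3)] The largest noise of a path on $[0,r]$ with levels $0,1,\ldots,J$ has the law of $\sqrt r$ times the largest eigenvalue of a GUE matrix of size $J+1$ with entries of unit variance \cite{Ba,GTW}. Its mean is at most $2\sqrt{r(J+1)}$, and is asymptotic to this value as $J\to\infty$.
\end{itemize}
We also use, for $\lambda>0$, the bound
\begin{equation}\label{soft}
E[\sup_kZ_k]\le\lambda^{-1}\log\sum_kE[e^{\lambda Z_k}].
\end{equation}

\begin{lemma}\label{shape}
For $r\ge1$ we have $\Lambda(r,d)\le Cr-|d|/2$. The function $\Phi$ exists, is even, concave and $1$-Lipschitz, and satisfies \eqref{asym} and $\Lambda(r,d)\le r\Phi(d/r)$. Its one-sided derivatives lie in $(-1,1)$.
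\end{lemma}

\begin{proof}
Let $d\ge0$. There are $\binom{d+2k}{k}$ sequences of levels from $0$ to $d$ with $d+2k$ jumps. Fix one, and compare it by (G2) with the sequence $0,1,\ldots,d+2k$. By (G3), its largest noise has mean at most
\[
2\sqrt{r(d+2k+1)}\le2\sqrt{r(d+1)}+2r+k.
\]
Let $\lambda\ge3$ and $z=e^{-\lambda/2}<1/4$. Since $\binom{d+2k}{k}z^k\le(1+z)^{d+2k}$ and $z(1+z)^2<1/2$, we have $\sum_k\binom{d+2k}{k}e^{-\lambda k}\le2e^{zd}$. So (G1) and \eqref{soft} give
\begin{equation}\label{upper}
\Lambda(r,d)\le2\sqrt{r(d+1)}-d+2r+\frac{\lambda r}{2}+\frac{1+e^{-\lambda/2}d}{\lambda}.
\end{equation}
The choice $\lambda=3$ proves the first assertion.

The function $\Lambda$ is superadditive, even and $1$-Lipschitz in $d$, and nondecreasing in $r$. Fekete's lemma along rational directions therefore gives the existence of $\Phi$, its evenness, concavity and Lipschitz property, and the bound $\Lambda(r,d)\le r\Phi(d/r)$. The upper bound in \eqref{asym} follows from \eqref{upper} with $\lambda=3+2\log(1+|v|)$, and the lower bound from (G3). Finally, $\Phi(v)+v$ is concave and tends to infinity as $v\to\infty$, so its slopes are positive. With evenness this proves the last assertion.
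\end{proof}

\subsection{How to pass from short blocks to long strings}

\begin{lemma}\label{long}
If $\e\to0$, $\tau=\beta i\to\infty$ and $(j-i)/\tau\to v\in\mathbb R$, then $F(i,j)/(\kappa\tau)\to\Phi(v)$.
\end{lemma}

\begin{proof}
Fix $T\ge2$ and let $l=\lfloor T/\beta\rfloor$. Constants in this proof may depend on $v$ but not on $T$.

For the lower bound, let $d=\lfloor vT\rfloor$ and $m=\lfloor(1-1/T)i/l\rfloor$. Cut off $m$ blocks of size $(l,l+d)$. At least $i/T$ words of $X$ remain. The numbers of remaining words in the two strings differ by at most $C\tau/T=o(i)$. By superadditivity, \eqref{trivial} and Lemma~\ref{block}(i),
\[
\liminf\frac{F(i,j)}{\kappa\tau}\ge\Big(1-\frac1T\Big)\frac{\Lambda(T,d)}{T}-\frac CT.
\]
The right side tends to $\Phi(v)$ as $T\to\infty$.

For the upper bound we may assume that $i=ml$ for an integer $m$. Indeed, adding the same number of words to both strings does not decrease $F$, and adding fewer than $l$ changes $\tau$ by at most $T$. We bound $F^*\ge F$.

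Take any alignment. For $0<k<m$, cut it after the column containing the $kl$-th $a$ of $X$, and let $j_k$ be the number of $a$'s of $Y$ before the cut. Put $j_0=0$ and $j_m=j$. A cut may fall inside the word $\eta_{j_k+1}$. In that case, align all the $b$'s of this word with gaps and move them behind the cut. This leaves $J$ unchanged. By the Cauchy--Schwarz inequality it decreases $\e K$ in total by at most $\e(m\sum_{k\le j}V_k^2)^{1/2}$, which has mean at most $Cm\sqrt T$. Up to this error, $\Psi^*(i,j)$ is at most the maximum over $(j_k)$ of the sum of the optima of the $m$ blocks. For fixed $(j_k)$ the blocks are independent.

Changing a run length by one changes $\Psi^*$ by at most $\e$. When the run lengths are revealed one at a time, the martingale increment belonging to $U_k$ is therefore at most $\e(U_k+E[U])$ in absolute value, and likewise for $V_k$. These variables have an exponential moment. So for $\lambda=T^{-1/2}$ and small $\e$,
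\[
\log E\big[e^{\lambda(\Psi^*(l,l+d)-\e\mu l)}\big]\le\lambda F^*(l,l+d)+C\lambda^2\e^2(2l+|d|).
\]
By Lemma~\ref{shape} there is $h\in(-1,1)$ such that $v$ maximizes $v'\mapsto\Phi(v')+hv'$. Call the maximum $\Gamma$, and note that $\Gamma\ge0$. The displacements $d$ of the blocks add up to $j-i$, and $\lambda^2\e^2l\le C$. So \eqref{soft} gives
\[
\frac{F^*(i,j)+\kappa h(j-i)}{m}\le C\sqrt T+\frac1\lambda\log\sum_{d\ge-l}
\exp\Big(\lambda\big(F^*(l,l+d)+\kappa hd\big)+C\lambda^2\e^2|d|\Big).
\]

Apply Lemma~\ref{block}(ii) with $\delta=\kappa(1-|h|)/3$. For small $\e$, each term with $|d|>C_\delta T^4/\delta$ is at most $e^{-\lambda\delta|d|/2}$, so these terms add up to at most $C\sqrt T$. There are $O(T^4)$ other terms. By Lemmas~\ref{block}(i) and~\ref{shape}, each of them has a limit which is at most $e^{\lambda\kappa T\Gamma}$. Since $m/\tau\to1/T$, we obtain
\[
\limsup\frac{F^*(i,j)}{\kappa\tau}\le\Gamma-hv+\frac{C\log T}{\sqrt T}=\Phi(v)+\frac{C\log T}{\sqrt T}.
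\]
Let $T\to\infty$.
\end{proof}

\begin{lemma}\label{conc}
If $\e_n\to0$, then $\max_{Q_n}|\Psi-E[\Psi]|=o_P(\sqrt n)$ for every $A$.
\end{lemma}

\begin{proof}
Let $(i,j)\in Q_n$ and fix an optimal alignment. Write $O_1,\ldots,O_{i+j}$ for the run lengths $U_1,\ldots,U_i,V_1,\ldots,V_j$. Let $m_k\le O_k$ be the number of $b$'s of the $k$-th run that are aligned with an $a$. If $O_k$ is resampled, we may keep all pairs that do not involve this run. So $\Psi(i,j)$ decreases by at most $\e_nO_k+m_k$. The Efron--Stein inequality \cite{BLM}, followed by Cauchy--Schwarz and $\sum_km_k=J_1$, gives
\[
\Var\Psi(i,j)\le E\sum_k(\e_nO_k+m_k)^2\le C\e_n^2n+2\Big(E[J_1]\,E\sum_kO_k^3\Big)^{1/2}.
\]
By \eqref{trivial}, $\kappa J_1\le\e_n\sum_{k\le i}U_k+|j-i|/2$. Hence $E[J_1]=o(n)$, and the variance is $o(n)$ uniformly on $Q_n$.

Chebyshev's inequality now proves the assertion on any grid of mesh $\delta\sqrt n$ in $Q_n$. Adding a word changes $\Psi$ by at most the length of that word. By the law of large numbers, with probability tending to $1$, both $\Psi$ and $E[\Psi]$ vary by at most $C\delta\sqrt n$ on each cell of the grid. Let $\delta\to0$.
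\end{proof}

\subsection{Proof that $\Phi$ has no corner}
The idea is that a corner would make sideways motion expensive. Paths could then not avoid unfavorable regions, and they would fall short of the growth rate $\Phi(0)$. The discounted supremum in Step~1 is a standard device from stochastic homogenization \cite{LS}, and it plays the role of a Busemann function \cite{DH}. The rate of convergence in Step~3 is in the manner of Alexander \cite{Al}. The reflection in Step~4 is an unfolding as in \cite{HW}.

\begin{lemma}\label{corner}
The function $\Phi$ is differentiable at $0$.
\end{lemma}

\begin{proof}
Suppose that $c=-\Phi'(0+)>0$. Then $c\le1$ and $\Phi(v)\le\Phi(0)-c|v|$ for all $v$. The \emph{centered weight} of a path is its weight minus $\Phi(0)$ times its duration. Write $\bar\cL$ for the supremum of the centered weights. For an integer $W\ge1$, write $\bar\cL^W$ for the supremum over paths that stay in the strip of levels $[-W,W]$. Put
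\[
D(s,x;r,y)=\bar\cL(s,x;r,y)+c(y-x).
\]
This quantity is superadditive under concatenation, and $E[D]\le0$ by Lemma~\ref{shape}.

\smallskip
\emph{Step 1: a bound that is uniform in time.} Let $\Xi(r,W)=\max_{|x|,|y|\le W}D(0,x;r,y)$. We show that
\begin{equation}\label{step1}
\limsup_{W\to\infty}\ \frac1W\sup_{r\in\mathbb N}E[\Xi(r,W)]\le0.
\end{equation}
For $0<\theta<1$ and $r,y\in\Z$, let
\[
u(r,y)=\sup\big\{D(s,x;r,y)-\theta(r-s+|y-x|):\ s,x\in\Z,\ s\le r\big\}.
\]
The field $u$ is nonnegative and stationary in both variables. It is integrable, by (G1) and \eqref{soft} with $\lambda=\theta$. For $s\le r$, superadditivity gives
\begin{equation}\label{super}
u(r,y)-u(s,x)\ge D(s,x;r,y)-\theta(r-s+|y-x|).
\end{equation}
In particular $|u(r,y+1)-u(r,y)|\le3$. The left side of \eqref{super} has mean zero, so its $L^1$ norm is twice the mean of its negative part. By (G1),
\[
\limsup_{\theta\to0}E|u(r,y)-u(s,x)|\le2\big|E[D(s,x;r,y)]\big|+2\sqrt{r-s}.
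\]
For positive integers $k$ and $x$, apply this from $(0,0)$ to $(kx,x)$ and from $(0,x)$ to $(kx,x)$. We get
\[
\limsup_{x\to\infty}\frac1x\limsup_{\theta\to0}E|u(0,x)-u(0,0)|\le2\big|k(\Phi(1/k)-\Phi(0))+c\big|.
\]
The right side tends to $0$ as $k\to\infty$, by the definition of $c$. Using stationarity, a grid of mesh $\delta W$ and the Lipschitz bound, and then letting $\delta\to0$, we conclude that
\[
\omega(W):=\limsup_{\theta\to0}E\Big[\max_{|x|\le W}|u(0,x)-u(0,0)|\Big]=o(W).
\]
By \eqref{super}, $\Xi(r,W)\le\max_{|y|\le W}u(r,y)-\min_{|x|\le W}u(0,x)+\theta(r+2W)$. Taking means and letting $\theta\to0$ gives $E[\Xi(r,W)]\le2\omega(W)$ for every $r$. This proves \eqref{step1}.

\smallskip
\emph{Step 2: sideways motion in a strip is expensive.} Let
\[
\zeta=\max_{|x|,|y|\le W}\big(\bar\cL^W(0,x;r,y)+c(y-x)\big).
\]
For $i\ge1$, let $\zeta_i$ be the same quantity in the strip centered at level $3iW$. These are independent copies of $\zeta$. Suppose that $P(\zeta>h)\ge\delta>0$, and let $I$ be the first index with $\zeta_I>h$. Then $I$ is dominated by a geometric variable with mean $1/\delta$. Jumping from level $0$ to the $I$-th strip and back shows that $D(0,0;r,0)\ge h-10IW$. If $I\le k$, we also have $\Xi(r,4kW)\ge h$. Hence, for every integer $k\ge0$,
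\begin{equation}\label{geom}
E[\Xi(r,4kW)]\ge h-10W\,E[I;\,I>k].
\end{equation}
For $k=0$ the left side is at most $0$, so $h\le10W/\delta$. Therefore
\begin{equation}\label{crude}
P\big(\bar\cL^W(0,0;r,0)>41W\big)<1/4\qquad\text{for all }r\text{ and }W.
\end{equation}
Next take $h=\delta W$, and take $k=k(\delta)$ so large that the right side of \eqref{geom} is at least $\delta W/2$. For large $W$ this contradicts \eqref{step1}. Using also the symmetry $x\mapsto-x$, we obtain for every $\delta>0$
\begin{equation}\label{step2}
\lim_{W\to\infty}\ \inf_{r\in\mathbb N}P\big(\bar\cL^W(0,x;r,y)\le-c|y-x|+\delta W\ \text{ for all }|x|,|y|\le W\big)=1.
\end{equation}

\smallskip
\emph{Step 3: choosing a scale.} Let $W(r)$ be the smallest integer $W\ge1$ with
\[
P\big(\bar\cL^W(0,0;r,0)\ge-W\big)\ge1/2.
\]
We claim that $W(r)\to\infty$, and that $W(r)\le r^{4/5}$ for large $r$.

Fix $W$, and let $\bar B$ be the average of the $B_x$ with $|x|\le W$. It is independent of the differences $B_x-\bar B$. So $\bar\cL^W(0,0;r,0)$ is the sum of $\bar B(r)-\bar B(0)$ and an independent variable. The probability that it lies in $[-W,41W]$ therefore tends to $0$ as $r\to\infty$. With \eqref{crude}, this shows that $W(r)\to\infty$.

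For the upper bound, let $s\ge2$ be real. Cut paths at the multiples of $s$, apply (G1) and \eqref{soft} with $\lambda=s^{-1/2}$, and let the number of pieces tend to infinity. This gives
\[
s\Phi(0)\le\frac1\lambda\log\sum_de^{\lambda\Lambda(s,d)+1/2}\le\max_d\Lambda(s,d)+C\sqrt s\log s,
\]
where we used $\Lambda(s,0)\ge0$ and $\Lambda(s,d)\le Cs-|d|/2$. Since $\Lambda(2s,0)\ge\Lambda(s,d)+\Lambda(s,-d)=2\Lambda(s,d)$, it follows that
\[
E[\bar\cL(0,0;s,0)]\ge-C\sqrt s\log s\qquad(s\ge4).
\]
By (G1)--(G3), if $C_1$ is large, the probability that some path from $(0,0)$ to $(s,0)$ with at least $C_1s$ jumps has weight above $-s$ is at most $\sum_{J\ge C_1s}2^Je^{-J^2/(8s)}\le e^{-s}$. The path without jumps has weight above $-s$ except with probability at most $e^{-s/2}$. So, except with probability $2e^{-s/2}$, restricting to the strip $[-C_1s,C_1s]$ does not change $\bar\cL(0,0;s,0)$.

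Now cut $[0,r]$ into $\lceil\sqrt r\rceil$ equal intervals, and add up the centered optima from level $0$ to level $0$. The sum has mean at least $-Cr^{3/4}\log r$ and variance at most $r$. With probability tending to $1$, it is unchanged by restricting to the strip $[-C_1\sqrt r,C_1\sqrt r]$. Thus $W(r)\le r^{4/5}$ for large $r$.

Fix an integer $M$, large in terms of $c$. By the bound just proved, $W(Mr)\le M^{5/6}W(r)$ for infinitely many powers $r$ of $M$. From now on $r\to\infty$ along these values. Put
\[
W=W(r)-1,\qquad W'=\lceil2M^{5/6}\rceil W,\qquad g=\lfloor cW/8\rfloor.
\]
Then $W\to\infty$ and $W'\ge W(Mr)$, so
\begin{equation}\label{scale}
P\big(\bar\cL^W(0,0;r,0)<-W\big)>\tfrac12,\qquad
P\big(\bar\cL^{W'}(0,0;Mr,0)\ge-W'\big)\ge\tfrac12.
\end{equation}

\smallskip
\emph{Step 4: excursions do not help.} We show that for large $r$,
\begin{equation}\label{blocked}
P\big(\bar\cL^{2W'}(0,0;r,0)\le-cW\big)\ge1/3.
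\end{equation}
Consider a path from $(0,0)$ to $(r,0)$ in $[-2W',2W']$ whose highest level exceeds $W$. By inserting an instantaneous excursion of at most $2g$ jumps, we may assume that its highest level is a multiple $m$ of $g$ with $W<m\le3W'$. The number of such $m$ stays bounded as $r\to\infty$.

Fix $m$, and reflect the path in level $m$ after its first visit there. The result $\hat\pi$ goes from $(0,0)$ to $(r,2m)$, stays in $[-8W',8W']$, and has the same number of jumps. The original level is recovered as $m-|\hat\pi-m|$. So two reflected paths can share a level only at times when the original paths do, and (G2) applies. By \eqref{step2} for the width $8W'$, with probability tending to $1$ all the paths under consideration have centered weight at most
\[
-2cW+2g+cW/2\le-cW.
\]
The same holds for paths that go below $-W$. The first part of \eqref{scale} covers the paths that stay in $[-W,W]$, and \eqref{blocked} follows.

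\smallskip
\emph{Step 5: the contradiction.} Divide $[0,Mr]$ into $M$ periods of length $r$. Say that a level $x\in g\Z\cap[-W',W']$ is \emph{blocked} in a period if every path in $[-W',W']$ from $x$ to $x$ over that period has centered weight at most $-cW$. By \eqref{blocked}, this has probability at least $1/3$, independently for different periods.

Form $\lfloor M/M_0\rfloor$ disjoint groups of $M_0=\lceil10\log M\rceil$ consecutive periods. There are at most $CM/c$ levels $x$, and $(2/3)^{M_0}\le M^{-4}$. So with probability at least $0.9$, every $x$ is blocked at least once in every group. By \eqref{step2}, with probability tending to $1$, in each period every path in $[-W',W']$ from a level $y$ to a level $y'$ has centered weight at most $W/M-c|y'-y|$. Assume that both events hold.

Take any path from $(0,0)$ to $(Mr,0)$ in $[-W',W']$, and split it at points $(jr,y_j)$. Write the centered weight of its $j$-th piece as $W/M-e_j$, so that $e_j\ge c|y_{j+1}-y_j|\ge0$. We claim that the $e_j$ of each group add up to at least $cg$.

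Let $y$ be the level at the start of the group. If the path is at distance at least $g$ from $y$ at the end of some period of the group, the claim follows from the triangle inequality. Otherwise all these levels are within $2g$ of one $x\in g\Z\cap[-W',W']$. In a period in which $x$ is blocked, adding at most $4g$ jumps turns the piece into a path from $x$ to $x$. So the piece has centered weight at most $-cW+4g\le-cW/2$, and its $e_j$ alone is at least $cg$.

Thus, for large $r$ and with probability greater than $1/2$,
\[
\bar\cL^{W'}(0,0;Mr,0)\le W-\lfloor M/M_0\rfloor\,cg\le W-\frac{c^2}{9}\lfloor M/M_0\rfloor\,W.
\]
If $M$ was chosen large enough, the right side is less than $-W'$. This contradicts the second part of \eqref{scale}. Hence $c=0$, and since $\Phi$ is even, it is differentiable at $0$.
\end{proof}

\end{document}
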